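\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\golf}{\textsc{Golf}}
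\DeclareMathOperator{\tr}{tr}

\title{Reinforcement Learning with a Short-Term Memory:\\
A Proof by Counting Latent Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $m$-step decodable POMDP, the last $m$ steps of the history
determine the latent state. Efroni, Jin, Krishnamurthy and Miryoosefi
proved that their algorithm $m$-\golf\ learns such a model from a value
function class, with a sample complexity that is linear in $SA^m$ and
does not involve the number of observations. Their proof constructs
moment matching policies, factorizes a surrogate Bellman error, and then
appeals to the theory of eluder dimension. We give a short,
self-contained proof that uses none of these. Each latent state is
treated as a bandit arm whose error decays as the inverse square root of
its expected number of visits, and the theorem follows by adding up these
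errors. The algorithm, assumptions and parameters are unchanged, the
constants are explicit, and one logarithmic factor is saved. One further
lemma gives the extension to linear latent dynamics.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent that cannot see the state of its environment has to act on what
it remembers. For general partially observable Markov decision processes
(POMDPs), this makes the cost of learning exponential in the horizon
\citep{krishnamurthy2016}. Often, though, little needs to be remembered.
One video frame shows where a ball is, and two also show where it is
going.

\citet{efroni2022} formalized this situation as the \emph{$m$-step
decodable POMDP}. Their main theorem concerns a model with $S$ latent
states, $A$ actions, horizon $H$ and arbitrarily many observations. It
says that an optimistic algorithm, $m$-\golf, finds an
$O(\epsilon)$-optimal policy in
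$\tilde O(H^2A^mS\epsilon^{-2}\log\cN)$ epochs, where $\cN$ is a covering
number of the value function class. The difficulty is that a policy with
memory carries information past the latent state, so that the Bellman
error need not have low rank. They restore a low rank by passing to
auxiliary ``moment matching'' policies, and later analyses have adopted
the same device. We ask: \emph{does the guarantee for $m$-\golf\ need a
low-rank decomposition of the Bellman error at all?}

\paragraph{Our contributions.}
We show that it does not, and prove the main theorem of
\citet{efroni2022} in full (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). Exploration is handled by two lemmas, each
with a proof of a few lines.
\begin{enumerate}
\item Fix the entire past up to the latent state $s$ at the start of the
memory window. Then the mean Bellman error under \emph{any} policy is at
most $\sqrt{A^mu(s)}$, where $u(s)$ is the mean squared error under
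uniform actions from $s$ (Lemma~\ref{lem:window}). This replaces the
moment matching policy, the induction that verifies it, and the surrogate
Bellman error with its factorization.
\item The confidence set forces $u(s)=O(\beta/n(s))$ for each $s$
separately, where $\beta$ is its width and $n(s)$ is the expected number
of visits to $s$ so far. The errors then add up as in a multi-armed
bandit (Lemma~\ref{lem:count}). This replaces the eluder dimension, its
bound for bilinear classes, and its pigeonhole lemma.
\end{enumerate}
We also prove the required concentration statement, for which the
original refers to \citet{jin2021}; both of its parts come from a single
one-sided inequality. Apart from dynamic programming, the proof quotes
only the inequalities of Cauchy--Schwarz, Hoeffding and Ville. It saves a
factor $\log(S/\epsilon)$ in the number of epochs. Changing only the
counting lemma gives the theorem for linear latent dynamics
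(Theorem~\ref{thm:linear}).

\subsection{Related Work}
\label{sec:related}

Two groups of papers bear on this one. The first studies decodable
POMDPs. The model, the algorithm and the theorem are due to
\citet{efroni2022}. So are two ideas that we keep: cutting the trajectory
at the first latent state of the window, and paying $A^m$ to pass to
uniform actions. Their moment matching policies reappear in
\citet{uehara2022} and \citet{guo2023}. Decodable POMDPs can also be
learned as predictive state representations
\citep{zhan2022,liu2022,chen2022,zhong2022}. Those guarantees are for
algorithms that fit a class of models, so they do not give the
value-based theorem considered here. We know of no earlier proof of that
theorem without moment matching.

The second group studies optimism with function approximation in MDPs.
\citet{jin2021} introduced \golf\ and analyzed it through the eluder
dimension of \citet{russo2013}. The analysis closest to ours is that of
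\citet{xie2023}, who avoid the eluder dimension by using cumulative
occupancies and the nonnegativity of squared errors, under a condition
called coverability. The proof of our Lemma~\ref{lem:window} shows that
the MDP of memory windows has coverability at most $SA^m$. Given this,
their theorem yields a comparable bound for a different algorithm,
on-policy \golf. That route goes through a burn-in phase for each
state--action pair, a reweighting by cumulative occupancies, and a
logarithmic potential lemma. Counting latent states needs none of the
three and incurs no logarithm. In low-rank MDPs, \citet{huang2026} also
use nonnegativity to replace the elliptical potential, in their case by a
volume argument.

The remaining ingredients are classical. The telescoping of Bellman
errors is Lemma~1 of \citet{jiang2017}. Our concentration statement
corresponds to Lemmas~39 and~40 of \citet{jin2021}, and we prove it with
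the usual exponential supermartingale for least squares
\citep[see, e.g.,][]{russo2013}. Sums of inverse square roots of counts
are standard in online learning and tabular reinforcement learning
\citep{auer2002,jaksch2010}. The matrix version, which we use only in the
linear case, is from \citet{duchi2011}.

\section{Preliminaries}
\label{sec:prelim}

The setting is that of \citet{efroni2022}.\footnote{We correct two
misprints in their arXiv text. The definition of $m(h)$ takes a maximum,
and the reward in the squared loss is the one that follows $a_h$, as in
their Bellman operator.}

\paragraph{Notation.}
We write $[H]=\{1,\dots,H\}$ and $a_{i:j}=(a_i,\dots,a_j)$. Logarithms
are natural, and $0/0=0$.

\paragraph{POMDPs.}
The model has latent states $\cS$, an arbitrary observation space $\cO$,
actions $\cA$ with $|\cA|\le A$, and horizon $H$. The state $s_1$ has a
fixed unknown law. At step $h$ the agent sees
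$o_h\sim\OO_h(\cdot\mid s_h)$, earns $r_h(o_h)\in[0,1]$ and chooses
$a_h$, after which $s_{h+1}\sim\PP_h(\cdot\mid s_h,a_h)$. The total
reward is at most $1$. Step $H+1$ is a dummy step at which all rewards
and value functions are zero.

\paragraph{Multi-step decodability.}
Let $m(h)=\max\{h-m+1,1\}$. The \emph{window} at step $h$ is
$z_h=(o_{m(h):h},a_{m(h):h-1})$, and $\cZ_h$ is the set of such windows.

\begin{assumption}[$m$-step decodability]
\label{asm:decode}
There are unknown maps $\phi^\star_h:\cZ_h\to\cS$ such that, under every
policy, $s_h=\phi_h^\star(z_h)$ for all $h\in[H]$ almost surely.
\end{assumption}

\paragraph{Policies and value functions.}
A policy $\pi$ draws $a_h$ from $\pi_h(\cdot\mid o_{1:h},a_{1:h-1})$ and
has value $V^\pi=\EE_\pi\sum_h r_h(o_h)$. The policy $\pi\circ_t\unif$
follows $\pi$ before step $t$ and acts uniformly from step $t$ on. For a
tuple $g=(g_1,\dots,g_H)$ of functions $g_h:\cZ_h\times\cA\to[0,1]$, put
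\[
 y_h^g=r_{h+1}(o_{h+1})+\max_a g_{h+1}(z_{h+1},a),
 \qquad
 J(g)=\EE\max_a g_1(o_1,a).
\]
The window $z_h$ determines $s_h$, and $z_{h+1}$ is a function of
$(z_h,a_h,o_{h+1})$. Hence the windows are the states of an MDP. Its
Bellman operator,
\[
 (\cT_hg_{h+1})(z_h,a_h)=\EE[\,y_h^g\mid z_h,a_h\,],
\]
does not depend on the policy. Dynamic programming gives the optimal
action values $Q^\star_h=\cT_hQ^\star_{h+1}$ and the optimal value
$V^\star=\EE\, r_1(o_1)+J(Q^\star)$. Identities of this kind are needed
only almost surely under every policy. We write $\pi_g$ for the greedy
policy of $g$, and
\[
 e_h^g=(g_h-\cT_hg_{h+1})(z_h,a_h)
\]
for its Bellman error.

\paragraph{Learning objective.}
The learner seeks a policy $\pi$ that is \emph{$\epsilon$-optimal}, that
is, $V^\star-V^\pi\le\epsilon$.

\subsection{Function approximation}

The learner has classes $\cF=\cF_1\times\dots\times\cF_H$ and
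$\cG=\cG_1\times\dots\times\cG_H$, where $\cF_h\subseteq\cG_h$ are sets
of functions $\cZ_h\times\cA\to[0,1]$.

\begin{assumption}[Realizability]
\label{asm:real}
$Q^\star\in\cF$.
\end{assumption}

\begin{assumption}[Generalized completeness]
\label{asm:complete}
If $f\in\cF$ and $h\in[H]$, then $\cT_hf_{h+1}\in\cG_h$.
\end{assumption}

The covering number $\cN_\cG(\rho)$ is the least size of a subset of
$\cG$ that comes within $\rho$ of every element of $\cG$ in the metric
$\max_h\|g_h-g_h'\|_\infty$. We define $\cN_\cF$ in the same way.

\section{Warmup: Fractional Visit Counts}
\label{sec:warmup}

Consider a bandit with $S$ arms in which the $n$th pull of any arm has
squared error at most $B/n$. The total error over $K$ pulls is then at
most $2\sqrt{BSK}$. The same holds when round $k$ spreads its pull over
the arms according to a distribution $p_k$.\footnote{Complete proofs of
all statements are in the appendices.}

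\begin{lemma}[Counting]
\label{lem:count}
Let $p_1,\dots,p_K$ be distributions on a set of at most $S$ points. Let
$u_1,\dots,u_K$ be nonnegative functions on this set such that
\begin{equation}
\label{eq:budget}
 \sum_{i=1}^k\EE_{p_i}[u_k]\le B\qquad\text{for all }k\in[K].
\end{equation}
Then $\sum_{k=1}^K\EE_{p_k}\big[\sqrt{u_k}\,\big]\le2\sqrt{BSK}$.
\end{lemma}

In our application the arms are the values of $s_{m(h)}$. The counts
appear only in the analysis, so it does not matter that the learner never
sees which arm it has pulled.

\section{Main results}
\label{sec:main}

Algorithm~\ref{alg:golf} restates $m$-\golf. In each epoch it selects the
most optimistic function whose squared Bellman loss is nearly minimal. It
then collects one episode for each step $h$, acting uniformly throughout
the window of that step. In all it uses $K_{\rm est}+HK$ episodes.

\begin{algorithm}[ht]
\caption{$m$-\golf\ \citep{efroni2022}}
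\label{alg:golf}
\begin{algorithmic}[1]
\STATE Draw $K_{\rm est}$ independent first observations. For $f\in\cF$,
let $\hat J(f)$ be the average of $\max_af_1(o_1,a)$ over them. Set
$\cB^0=\cF$.
\FOR{$k=1,\dots,K$}
\STATE Let $f^k$ maximize $\hat J$ over $\cB^{k-1}$ (any $f^k\in\cF$ if
this set is empty), and let $\pi^k=\pi_{f^k}$.
\STATE For each $h\in[H]$, run $\pi^k\circ_{m(h)}\unif$ for one episode
and record $(z_h,a_h,r_{h+1},o_{h+1})$.
\STATE Let $\cL_h^k(\xi,g_{h+1})$ be the sum of
$(\xi(z_h,a_h)-y_h^g)^2$ over the $k$ records for step $h$, and set
\[
 \cB^k=\Big\{f\in\cF:\ \cL_h^k(f_h,f_{h+1})\le
 \inf_{\xi\in\cG_h}\cL_h^k(\xi,f_{h+1})+\beta
 \ \text{ for all }h\in[H]\Big\}.
\]
\ENDFOR
\STATE Return the uniform mixture $\pi^{\rm out}$ of $\pi^1,\dots,\pi^K$.
\end{algorithmic}
\end{algorithm}

We first give a bound that holds for any number of epochs.

\begin{theorem}
\label{thm:main}
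Let Assumptions~\ref{asm:decode}, \ref{asm:real} and~\ref{asm:complete}
hold, and let $|\cS|\le S$. Fix $\delta\in(0,1]$ and $\epsilon,\rho>0$,
and run Algorithm~\ref{alg:golf} with
\begin{equation}
\label{eq:params}
 K_{\rm est}\ge\frac{2\log[\cN_\cF(\epsilon)/\delta]}{\epsilon^2},
 \qquad
 \beta\ge32\big(\log[2H\cN_\cG(\rho)/\delta]+K\rho\big).
\end{equation}
Then, with probability at least $1-\delta$,
\[
 V^\star-V^{\pi^{\rm out}}\le6\epsilon+2H\sqrt{\frac{5\beta A^mS}{K}}.
\]
\end{theorem}

Substituting the original parameters gives the original theorem, with its
absolute constant equal to $32$.

\begin{corollary}[Theorem~4.1 of \citealp{efroni2022}]
\label{cor:main}
Under the same assumptions, choose
\[
 K_{\rm est}=\Big\lceil\frac{32\log[\cN_\cF(\epsilon)/\delta]}
 {\epsilon^2}\Big\rceil,\quad
 \beta=32\big(\log[\cN_\cG(\rho)KH/\delta]+K\rho\big),\quad
 \rho=\frac{\epsilon^2}{H^2A^mS\log[S/\epsilon]}.
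\]
Then $\pi^{\rm out}$ is $42\epsilon$-optimal with probability at least
$1-\delta$ whenever
\[
 K\ge2M\log\frac{MH\cN_\cG(\rho)}{\delta},
 \qquad\text{where } M=\frac{H^2A^mS}{\epsilon^2}.
\]
\end{corollary}

Up to constants, the threshold obtained in the original proof is this one
multiplied by $\log[S/\epsilon]$.

\subsection{Linear $m$-step Decodable POMDP}
\label{sec:linear}

\citet{efroni2022} extend their theorem to latent spaces of any size,
provided that the latent dynamics are linear in the sense of
\citet{jin2020}.

\begin{definition}[Linear latent dynamics]
\label{def:linear}
The latent dynamics are \emph{linear of dimension $d$} if
$\PP_h(\cdot\mid s,a)=\langle\psi(s,a),\mu_h(\cdot)\rangle$ for an
unknown map $\psi:\cS\times\cA\to\RR^d$ and unknown vectors $\mu_h$ of
$d$ signed measures, where $\|\psi(s,a)\|_2\le1$ and
$\|\int v\,\mathrm d\mu_h\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.
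\end{definition}

\begin{theorem}
\label{thm:linear}
In Theorem~\ref{thm:main}, replace the condition $|\cS|\le S$ by linear
latent dynamics of dimension $d$. Then, with probability at least
$1-\delta$,
\[
 V^\star-V^{\pi^{\rm out}}\le6\epsilon+3H\sqrt{\frac{5\beta A^md}{K}}.
\]
Moreover, Corollary~\ref{cor:main} holds with $d$ in place of $S$ and
$60\epsilon$ in place of $42\epsilon$.
\end{theorem}

The last sentence recovers Theorem~4.3 of \citet{efroni2022}, again with
the original parameters.

\section{Challenges and Proof Overview}
\label{sec:overview}

\subsection{Challenges: Policies Remember What Precedes the Window}

Optimism bounds the suboptimality of $\pi^k$ by the mean Bellman errors
of $f^k$ under $\pi^k$. The data control these errors only under earlier
policies. One would like to transfer information between policies through
the latent state $s_{m(h)}$. However, an action inside the window may
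depend on observations made before the window began, so $s_{m(h)}$ does
not separate the past from the future. Indeed, \citet{efroni2022} show
that the Bellman rank can be of order $|\cO|$ already for $m=2$.

Their remedy is a policy that reads latent states, ignores everything
before step $m(h)$, and still reproduces the law of $z_h$ exactly. With
it they define a surrogate Bellman error of rank $S$. They compare the
new policy with uniform actions, and conclude by Proposition~6 of
\citet{russo2013} and Lemma~41 of \citet{jin2021}.

\subsection{Proof Overview \& Domination by Uniform Actions}

An upper bound on the error does not require reproducing the law of
$z_h$. Whatever a policy remembers, its action probabilities are at most
$1$. We can therefore compare it with uniform actions \emph{directly},
and uniform actions have no memory.

\begin{lemma}[Domination]
\label{lem:window}
Fix $h\in[H]$ and a bounded function $e=e(z_h,a_h)$. Let $u(s)$ be the
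mean of $e^2$ when the POMDP is started in state $s$ at step $m(h)$ and
all actions are uniform. Then, for every policy $\pi$,
\begin{enumerate}
\item $\EE_{\pi\circ_{m(h)}\unif}[e^2]=\EE_\pi[u(s_{m(h)})]$;
\item $\EE_\pi[e]\le A^{m/2}\,\EE_\pi\big[\sqrt{u(s_{m(h)})}\,\big]$.
\end{enumerate}
\end{lemma}

Let $u_k$ be this function for the Bellman error of $f^k$, and let $p_k$
be the law of $s_{m(h)}$ under $\pi^k$. Item~1 turns the guarantee of the
confidence set into the hypothesis of Lemma~\ref{lem:count}, with
$B=5\beta$. Item~2 turns the conclusion of that lemma into a bound on the
sum of the on-policy Bellman errors. This is the whole exploration
argument.

It matters that the square root in item~2 is taken state by state. A
rarely visited state $s$ may have a large error, but it is charged with
weight $p_k(s)$, which is exactly the amount by which its count grows.

\section{Conclusion}
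\label{sec:conclusion}

The guarantee for $m$-\golf\ follows from least squares concentration,
one comparison with uniform actions, and a count of latent visits.
Decodability is used only to make the windows Markov;
Lemmas~\ref{lem:count} and~\ref{lem:window} do not need it. The argument
does rely on controlling \emph{squared} Bellman errors, and hence on
completeness. It therefore does not address the question of
\citet{efroni2022} whether realizability alone suffices.

\newpage
\appendix

\section{Proof for Section~\ref{sec:warmup}}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $n_k(s)=\sum_{i\le k}p_i(s)$. Condition~\eqref{eq:budget} says that
$\sum_sn_k(s)u_k(s)\le B$. All terms are nonnegative, so
$n_k(s)u_k(s)\le B$ for each $s$. Since $p_k=n_k-n_{k-1}$,
\[
 p_k(s)\sqrt{u_k(s)}
 \le\sqrt B\,\frac{n_k(s)-n_{k-1}(s)}{\sqrt{n_k(s)}}
 \le2\sqrt B\,\Big(\sqrt{n_k(s)}-\sqrt{n_{k-1}(s)}\Big).
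\]
Summing over $k$ and $s$ gives $2\sqrt B\sum_s\sqrt{n_K(s)}$. This is at
most $2\sqrt{BSK}$, because $\sum_sn_K(s)=K$.
\end{proof}

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:overview}}

\subsection{Domination by uniform actions}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $t=m(h)$, and let $\tau=(s_{1:t},o_{1:t-1},a_{1:t-1})$ be the past.
It has the same law under $\pi$ and under $\pi\circ_t\unif$. For any
policy $\pi'$,
\[
 \EE_{\pi'}[e^2\mid\tau]=\sum e(z_h,a_h)^2
 \prod_{j=t}^{h}\OO_j(o_j\mid s_j)
 \prod_{j=t}^{h-1}\PP_j(s_{j+1}\mid s_j,a_j)
 \prod_{j=t}^{h}\pi'_j(a_j\mid o_{1:j},a_{1:j-1}).
\]
The sum is over $o_{t:h}$, $a_{t:h}$ and $s_{t+1:h}$; on general spaces,
integrate against the kernels. Apart from the last product, the summand
depends on $\tau$ only through $s_t$. For $\pi'=\pi\circ_t\unif$, that
product is the constant $|\cA|^{-(h-t+1)}\ge A^{-m}$ and the sum is
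$u(s_t)$. This gives item~1. For $\pi'=\pi$, the product is at most $1$,
so
\[
 \EE_\pi[e\mid\tau]\le\sqrt{\EE_\pi[e^2\mid\tau]}\le\sqrt{A^mu(s_t)}.
\]
Averaging over $\tau$ gives item~2.
\end{proof}

\subsection{Concentration lemmas}

Write $\EE_{i,h}$ for the expectation over a fresh episode of
$\pi^i\circ_{m(h)}\unif$, with the policy and the function being
integrated held fixed. We use Ville's inequality: a nonnegative
supermartingale that starts at $1$ ever reaches the level $x$ with
probability at most $1/x$.

\begin{lemma}
\label{lem:ls}
Under~\eqref{eq:params}, with probability at least $1-\delta/2$, the
following hold for all $0\le k\le K$:
\begin{enumerate}
\item $\sum_{i\le k}\EE_{i,h}[(e_h^f)^2]\le4\beta$ for all $f\in\cB^k$
and $h\in[H]$;
\item $Q^\star\in\cB^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that, with this probability, for all $g\in\cG$, $h\in[H]$ and
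$k\le K$,
\begin{equation}
\label{eq:ls}
 \frac12\sum_{i\le k}\EE_{i,h}[(e_h^g)^2]
 \le\cL_h^k(g_h,g_{h+1})-\cL_h^k(\cT_hg_{h+1},g_{h+1})+\beta.
\end{equation}
Both items follow from this. For item~1, take $g=f$. The right side is at
most $2\beta$, because $f\in\cB^k$ and $\cT_hf_{h+1}\in\cG_h$. For
item~2, let $g$ be $Q^\star$ with its $h$th component replaced by an
arbitrary $\xi\in\cG_h$. The left side is nonnegative, so
$\cL_h^k(Q_h^\star,Q_{h+1}^\star)\le\cL_h^k(\xi,Q_{h+1}^\star)+\beta$.

To prove~\eqref{eq:ls}, fix $g$ and $h$, and consider the residuals
\[
 \Delta=g_h(z_h,a_h)-y_h^g,\qquad
 \eta=(\cT_hg_{h+1})(z_h,a_h)-y_h^g,\qquad
 e=e_h^g=\Delta-\eta.
\]
All three lie in $[-2,2]$, and $\EE[\eta\mid z_h,a_h]=0$. Let
\[
 X=\Delta^2-\eta^2=e^2+2e\eta=e\,(\Delta+\eta),
 \qquad \sigma_i=\EE_{i,h}[e^2].
\]
The three expressions for $X$ show, in turn, that $|X|\le4$, that
$\EE_{i,h}X=\sigma_i$, and that $\EE_{i,h}X^2\le16\sigma_i$. Since
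$\exp(-x)\le1-x+x^2$ for $|x|\le1$,
\[
 \EE_{i,h}\exp(-X/32)\le1-\frac{\sigma_i}{32}+\frac{16\sigma_i}{32^2}
 \le\exp(-\sigma_i/64).
\]
Let $X_i$ be the value of $X$ on the $i$th record for step $h$. The loss
difference in~\eqref{eq:ls} is $\sum_{i\le k}X_i$. As $\pi^i$ and
$\sigma_i$ are determined before epoch $i$ collects its data,
$\exp\big(\frac1{32}\sum_{i\le k}(\sigma_i/2-X_i)\big)$ is a
supermartingale in $k$. By Ville's inequality and a union bound, with
probability at least $1-\delta/2$,
\[
 \sum_{i\le k}(\sigma_i/2-X_i)\le32\log[2H\cN_\cG(\rho)/\delta]
\]
for all $k$, all $h$, and all $g$ in a smallest $\rho$-cover of $\cG$.
Moving $g$ by at most $\rho$ changes each of $\Delta,\eta,e$ by at most
$2\rho$, and each of their squares by at most $8\rho$. The left side
therefore changes by at most $20K\rho$, and~\eqref{eq:ls} holds for every
$g\in\cG$.
\end{proof}

\begin{lemma}
\label{lem:init}
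Under~\eqref{eq:params}, with probability at least $1-\delta/2$, all
$f,f'\in\cF$ with $\hat J(f')\le\hat J(f)$ satisfy
$J(f')\le J(f)+6\epsilon$.
\end{lemma}

\begin{proof}
Both $J$ and $\hat J$ are $1$-Lipschitz. Let $N=\cN_\cF(\epsilon)$. If
$N=1$, then $J$ varies by at most $2\epsilon$ on $\cF$ and we are done.
Otherwise, Hoeffding's inequality gives $|\hat J-J|\le\epsilon$ on a
smallest $\epsilon$-cover, except with probability
$2N\exp(-2K_{\rm est}\epsilon^2)\le2N(\delta/N)^4\le\delta/2$. Then
$|\hat J-J|\le3\epsilon$ on all of $\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event, of probability at least $1-\delta$, on which the
conclusions of Lemmas~\ref{lem:ls} and~\ref{lem:init} hold. Write $e_h^k$
for the Bellman error of $f^k$ at step $h$.

\paragraph{Step 1: Optimism.}
Since $Q^\star\in\cB^{k-1}$, we have $\hat J(Q^\star)\le\hat J(f^k)$, and
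so $J(Q^\star)\le J(f^k)+6\epsilon$. Since $\pi^k$ is greedy for $f^k$,
\[
 \EE_{\pi^k}[e_h^k]=\EE_{\pi^k}\big[f_h^k(z_h,a_h)-r_{h+1}(o_{h+1})
 -f_{h+1}^k(z_{h+1},a_{h+1})\big].
\]
The sum over $h$ telescopes to $J(f^k)+\EE\,r_1(o_1)-V^{\pi^k}$.
Therefore
\begin{equation}
\label{eq:gap}
 V^\star-V^{\pi^k}\le6\epsilon+\sum_{h=1}^H\EE_{\pi^k}[e_h^k].
\end{equation}

\paragraph{Step 2: Passing to latent states.}
Fix $h$. Let $p_k$ be the law of $s_{m(h)}$ under $\pi^k$, and let $u_k$
be the function that Lemma~\ref{lem:window} assigns to $e_h^k$. By the
first items of Lemmas~\ref{lem:window} and~\ref{lem:ls},
\begin{equation}
\label{eq:latent}
 \sum_{i\le k}\EE_{p_i}[u_k]=\sum_{i\le k}\EE_{i,h}[(e_h^k)^2]
 \le4\beta+1\le5\beta.
\end{equation}
Here we used $f^k\in\cB^{k-1}$ for the terms $i<k$. For the term $i=k$ we
used $|e_h^k|\le1$, which holds by completeness.

\paragraph{Step 3: Counting.}
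By item~2 of Lemma~\ref{lem:window}, and Lemma~\ref{lem:count} with
$B=5\beta$,
\[
 \sum_{k=1}^K\EE_{\pi^k}[e_h^k]
 \le A^{m/2}\sum_{k=1}^K\EE_{p_k}\big[\sqrt{u_k}\,\big]
 \le2\sqrt{5\beta A^mSK}.
\]
This holds for every $h$, so averaging~\eqref{eq:gap} over $k$ proves the
theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every policy is $1$-optimal, so we may assume $\epsilon\le1/3$. Then
$\rho\le1/M$ and $K\ge2$, and~\eqref{eq:params} holds. Since
$\log x\le x/2$,
\[
 \log\frac{KH\cN_\cG(\rho)}{\delta}
 =\log\frac{MH\cN_\cG(\rho)}{\delta}+\log\frac KM\le\frac KM.
\]
Thus $\beta/K\le64/M$, and the bound of Theorem~\ref{thm:main} is at most
$(6+2\sqrt{320})\,\epsilon\le42\epsilon$.
\end{proof}

This completes the proof of the main theorem. The next subsection is
needed only for the linear extension.

\subsection{Proof of Theorem~\ref{thm:linear}}

The size of $\cS$ entered only through Lemma~\ref{lem:count}, which we
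now replace. The usual elliptical potential would cost a logarithm, so we
use the trace potential of \citet{duchi2011} instead.

\begin{lemma}[Counting in dimension $d$]
\label{lem:countlin}
Let $\mu$ be a vector of $d$ signed measures on $\cS$ such that
$\|\int v\,\mathrm d\mu\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$. For
$k\in[K]$, let $p_k=\langle x_k,\mu\rangle$ be probability measures with
$\|x_k\|_2\le1$, and let $u_k\ge0$ satisfy~\eqref{eq:budget}. Then
$\sum_{k=1}^K\EE_{p_k}\big[\sqrt{u_k}\,\big]\le3\sqrt{BdK}$.
\end{lemma}

\begin{proof}
By the Radon--Nikodym theorem, $\mathrm d\mu=w\,\mathrm d\nu$ for a
finite positive measure $\nu$ and a function $w:\cS\to\RR^d$ with
$\|w(s)\|_2=1$. For $\theta\in\RR^d$, the choice
$v=\operatorname{sign}\langle\theta,w\rangle$ gives
$\int|\langle\theta,w\rangle|\,\mathrm d\nu\le\sqrt d\,\|\theta\|_2$.
Average this over a standard Gaussian $\theta$. A standard normal
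variable has mean absolute value greater than $3/4$, and
$\EE\|\theta\|_2\le\sqrt d$, so $\nu(\cS)\le4d/3$.

The density $q_k=\langle x_k,w\rangle$ of $p_k$ lies in $[0,1]$ almost
everywhere. With ${}^+$ denoting the pseudoinverse, define
\[
 n_k=\sum_{i\le k}q_i,\qquad
 b_k=\int\frac{q_k}{n_k^{3/4}}\,\mathrm d\nu,\qquad
 R_k=\Big(\sum_{i\le k}x_ix_i^\top\Big)^{1/2},\qquad
 \gamma_k=x_k^\top R_k^+x_k.
\]
Both $b_k$ and $\gamma_k$ have telescoping bounds. Concavity gives
$q_k/n_k^{3/4}\le4(n_k^{1/4}-n_{k-1}^{1/4})$. By H\"older's inequality
and $\int n_K\,\mathrm d\nu=K$,
\[
 \sum_kb_k\le4\int n_K^{1/4}\,\mathrm d\nu\le4K^{1/4}(4d/3)^{3/4}.
\]
The range of $R_k$ contains $x_k$ and the range of $R_{k-1}$, and
$R_{k-1}^2=R_k^2-x_kx_k^\top$. Hence
\[
 0\le\tr\big[(R_k-R_{k-1})R_k^+(R_k-R_{k-1})\big]
 =2\tr R_k-2\tr R_{k-1}-\gamma_k,
\]
and so $\sum_k\gamma_k\le2\tr R_K\le2\sqrt{d\tr R_K^2}\le2\sqrt{dK}$.

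By Cauchy--Schwarz,
\[
 q_k^2\le\gamma_k\,w^\top R_kw\le\gamma_k\|R_kw\|_2
 =\gamma_k\Big(\sum_{i\le k}q_i^2\Big)^{1/2}\le\gamma_k\,n_k^{1/2}.
\]
Thus $\int q_k^2/n_k\,\mathrm d\nu\le\gamma_k^{1/2}b_k$. By
Cauchy--Schwarz again and~\eqref{eq:budget},
\[
 \EE_{p_k}\big[\sqrt{u_k}\,\big]
 \le\Big(\int n_ku_k\,\mathrm d\nu\Big)^{1/2}
 \Big(\int\frac{q_k^2}{n_k}\,\mathrm d\nu\Big)^{1/2}
 \le\sqrt B\,\gamma_k^{1/4}b_k^{1/2}.
\]
Finally, H\"older's inequality gives
\[
 \sum_k\gamma_k^{1/4}b_k^{1/2}
 \le K^{1/4}\Big(\sum_k\gamma_k\Big)^{1/4}\Big(\sum_kb_k\Big)^{1/2}
 \le2^{5/4}(4/3)^{3/8}\sqrt{dK}\le3\sqrt{dK}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Steps~1 and~2 above are unchanged. For Step~3 it suffices to show that
$\sum_k\EE_{p_k}[\sqrt{u_k}\,]\le3\sqrt{5\beta dK}$. Let $t=m(h)$. If
$t\ge2$, then $p_k=\langle x_k,\mu_{t-1}\rangle$ with
$x_k=\EE_{\pi^k}\psi(s_{t-1},a_{t-1})$, and Lemma~\ref{lem:countlin}
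applies. If $t=1$, every $p_k$ is the initial distribution.
Then~\eqref{eq:latent} gives $\EE_{p_k}[\sqrt{u_k}\,]\le\sqrt{5\beta/k}$,
and the sum is at most $2\sqrt{5\beta K}$. This proves the displayed
bound. The proof of Corollary~\ref{cor:main}, with $d$ in place of $S$,
then gives the accuracy $(6+3\sqrt{320})\,\epsilon\le60\epsilon$.
\end{proof}

\end{document}
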